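# One Concept Can Replace Group Labels: Discovering and Curing Spurious Correlation in Nonlinear Gaussian Latent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based debiasing sometimes works even when the concept bank does not contain the spurious attribute. We determine when this is possible in a latent variable model, and what it costs. Images are an unknown injective function of a latent Gaussian mixture, and adding a concept translates the latent vector in an unknown direction that may also disturb the invariant features. For almost every direction, one concept applied at a range of strengths identifies all the hidden groups. In a two-class model with Gaussian invariant features and finitely many spurious contexts, it also identifies the optimal invariant classifier, provided that the affine hulls of the two classes' contexts meet. This condition cannot be weakened, even with group labels. The invariant log-odds can then be estimated at nearly the rate of an ordinary supervised problem. For a bank with alignment $\rho\to0$, the worst-case number of edited samples needed scales as $\rho^{-\Theta(J)}$, where $J$ is the degree needed to interpolate on the contexts' concept scores. With $k$ generic contexts, $J=k-1$ for one concept and $J=1$ for $k-1$ generic concepts.

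## 1. Introduction

A classifier that has mostly seen cats on beds and dogs on benches may learn the furniture. If every image is annotated with its context, the bias can be measured and corrected (Sagawa et al., 2020). Such group labels are rarely available, and without further information they cannot be inferred in general (Lin et al., 2022).

Wu et al. (2023) proposed to take the missing information from a bank of concept images. Their method, DISC, looks for concepts whose role varies within a class and mixes them into the training data. Its guarantee assumes that the concept coordinates have already been learned, and concludes that a linear model improves on empirical risk minimization (ERM).

Their experiments suggest something stronger. On skin lesions, DISC succeeds with colors and textures although its bank contains no rulers. On two other datasets, deleting the true spurious concepts from the bank costs little accuracy. This raises three questions.

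- **RQ1:** Can a concept that is not the spurious attribute reveal the hidden groups when the representation is unknown?
- **RQ2:** When does variation within a class determine the optimal invariant classifier?
- **RQ3:** What does a poorly aligned concept cost, and what does a larger bank buy?

We answer them by studying how the data respond to the *dose* of a concept. Suppose that beds and sofas differ slightly in how striped they are. As stripes are added, the likelihood of an image changes at one rate in the bed group and at another in the sofa group. The total response is a sum with one term per group, and its coefficients are the image's group probabilities.

Our **contributions** are as follows. The first three assume that edits are latent translations.

- **Discovery.** For any latent Gaussian mixture and injective rendering, almost every single concept identifies the joint law of image, label and group (Theorem 1).
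- **Cure.** In a nonlinear version of the Gaussian model of Wu et al., we give a sharp condition for identifying the invariant classifier, and a finite-sample guarantee under it (Theorems 2 and 3).
- **Cost.** In that model, we determine the worst-case exponent in the price of weak alignment, up to a constant factor, for every bank size (Theorem 4).
- **Mixup.** Suppose both classes share the same exponential-family contexts with generic weights, and the invariant log-odds is affine. Then latent mixup and the exact Bayes logit determine that log-odds in closed form (Theorem 5).

## 2. Related Work

**Discovering groups.** Groups are often inferred from a trained model's errors or embeddings (Sohoni et al., 2020; Creager et al., 2021; Liu et al., 2021). The guarantees of Sohoni et al. and Wu et al. start from suitable features. Vlontzos et al. (2026) detect spurious features through sensitivities across observed environments. We assume neither features nor environment labels.

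**Curing spurious bias.** Rosenfeld et al. (2021) showed that invariant risk minimization can fail under nonlinear rendering. For linear rendering and observed environments, Wang et al. (2022) remove the span of the differences between environment means. Our regression step uses the same linear algebra. Counterfactual methods use edits that change only the shortcut (Veitch et al., 2021). In particular, Matton et al. (2026) recover the optimal invariant predictor when the shortcut is known and an editor can set its value. Our edit need not target the shortcut or preserve the invariant features.

**Identifiability.** Kivva et al. (2022) identify latent Gaussian mixtures under piecewise affine rendering. For general rendering, Ahuja et al. (2022) use perturbations that span the latent space. The number of environments used by Buchholz et al. (2023) and Rajendran et al. (2024) grows with the number of variables recovered. Recent work reduces it to a logarithm for linear rendering (Lee et al., 2026) and for paired nonlinear data (arXiv:2612.07642). These works recover latent variables. We seek only the groups and the invariant predictor, and one direction at several doses suffices.

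**Tools.** Estimating density ratios by classifying the environment follows Hyvärinen and Morioka (2016). Theorem 1 applies the argument of Teicher (1963) in the dose variable. The moment arguments descend from Prony's method (Lindsay, 1989; Kunis et al., 2016; Wu and Yang, 2020). The lower bound uses a measure-preserving rearrangement, as in Hyvärinen and Pajunen (1999).

## 3. Method

### 3.1 Problem Formulation

Class $y$ consists of a finite set $I_y$ of hidden groups, each of positive probability. Write $k_y=|I_y|$ and $k=\max_y k_y$. A latent vector $W\in\mathbb R^d$ has positive density $p_i$ in group $i$, and density $p_y$ in class $y$. The image is $X=g(W)$, where the *rendering* $g$ is an unknown injective Borel map into a Euclidean space. We regard functions of $w$ as functions of $x=g(w)$.

For the cure we use the following special case. With $g$ the identity and binary contexts, it is the data model of Wu et al.

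**Definition 1 (Gaussian context model).** The label $Y\in\{\pm1\}$ is uniform. Given $Y=y$, group $i\in I_y$ has probability $\pi_i$ and context $\gamma_i\in\mathbb R^q$. Contexts within a class are distinct and form a set $\Gamma_y$. Given the group, $W=(U,S)$ has independent blocks
$$U\sim N(y\mu,\Sigma),\qquad S\sim N(\gamma_i,I),$$
with $\mu\ne0$ and $\Sigma$ positive definite.

The *invariant log-odds* is $a=2\mu^\top\Sigma^{-1}u$. Given $Y=y$, it has law $N(yv/2,v)$, where $v=4\mu^\top\Sigma^{-1}\mu$. The *invariant classifier* $\operatorname{sign}(a)$ has the same error in every context. It is Bayes optimal when the context is independent of the label, so it is also minimax over test contexts.

### 3.2 Concept Bank

A *concept* is an unknown vector $z\in\mathbb R^d$. Applying it at dose $t$ produces
$$X_t=g(W+tz),$$
which keeps the original label. For a bank $z_1,\dots,z_m$, the dose is a vector and $tz$ is replaced by $\sum_b t_bz_b$. The learner sees samples of $(X_t,Y,t)$. Outside Theorem 5, it never needs two doses of the same image.

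**Definition 2 (Separating concept).** A concept $z$ is separating if every group satisfies
$$p_i(w-tz)=p_i(w)\exp\big(t\lambda_i(w)-t^2r_i^2/2\big)\quad\text{for all }w,t,$$
and, for any two groups $i\ne j$ of one class, either $r_i^2\ne r_j^2$ or $\lambda_i-\lambda_j$ has a constant nonzero sign.

This requires Gaussianity only along $z$. For groups $N(\nu_i,\Sigma_i)$, we have
$$\lambda_i(w)=z^\top\Sigma_i^{-1}(w-\nu_i),\qquad r_i^2=z^\top\Sigma_i^{-1}z.$$
If $\Sigma_i\neq\Sigma_j$, then $r_i^2\ne r_j^2$ for $z$ outside a quadric. If only the means differ, $\lambda_i-\lambda_j$ is a nonzero constant for $z$ outside a hyperplane. Thus almost every concept separates any mixture of distinct Gaussians.

### 3.3 Discovering the Groups

For $i\in I_y$, let
$$\omega_i(x)=\mathbb P(i\mid X=x,Y=y),\qquad G_i(x)=\mathbb P(i\mid X=x).$$
The density ratio between edited and unedited images of class $y$ is
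$$\frac{p_y(w-tz)}{p_y(w)}=\sum_{i\in I_y}\omega_i(x)\exp\big(t\lambda_i(w)-t^2r_i^2/2\big).\tag{1}$$

**Step 1 (Predict the dose).** Draw the dose uniformly and independently from
$$\mathcal T_N=\Big\{t\in N^{-1}\mathbb Z_{\ge0}^m:\ \textstyle\sum_b t_b\le1\Big\}.$$
Train a classifier for the pair (label, dose). Its target $f_{y,t}(x)$ is the posterior probability of that pair, and $f_{y,t}/f_{y,0}$ equals (1).

**Step 2 (Decompose the response).** For each image, fit the right side of (1) and read off the weights. Then
$$G_i=\omega_i\,f_{y,0}\Big/\sum_{y'}f_{y',0}.$$

### 3.4 Curing by Regression

Consider the Gaussian context model. The condition we need is
$$\operatorname{aff}(\Gamma_+)\cap\operatorname{aff}(\Gamma_-)\ne\varnothing.\tag{2}$$
It says that the spurious difference between the classes is a linear combination of differences within classes. It holds, for example, if some context occurs in both classes. It can be viewed as a coordinate-free form of the inconsistency property proposed by Wu et al.

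**Step 3 (Regress out the contexts).** Choose a reference group $i_y$ in each class, and set
$$A=\log\frac{G_{i_+}}{G_{i_-}},\qquad H=\Big(\log\frac{G_i}{G_{i_y}}\Big)_{y,\ i\in I_y\setminus\{i_y\}}.$$
Regress $A$ on $(1,Y,H)$ by least squares, with coefficients $(\theta_0,\theta_Y,\theta_H)$. Output $A-\theta_0-\theta_H\cdot H$.

**Algorithm 1 (one concept).** The inputs are $k_\pm$, an estimate $\hat f$ for the doses $\mathcal T_{2k}$, parameters $\varepsilon$ and $\rho$, and $n$ fresh labeled images. Put
$$B=\log^{2/3}(1/\varepsilon),\qquad T=e^B,\qquad \Delta=\rho^{-5(k-1)}\,\varepsilon\,\exp\big(\log^{3/4}(1/\varepsilon)\big).$$

1. Clip $\hat f$ to $[1/T,1]$.
2. For each image and class, minimize
$$\max_{0\le j\le2k}\Big|\frac{\hat f_{y,\,j/(2k)}}{\hat f_{y,0}}-e^{-j^2\sigma^2/2}\sum_{i=1}^{k_y}\omega_i\chi_i^j\Big|$$
over *admissible* parameters. These are $\sigma\in[0,1]$, weights $\omega_i\ge1/T$ summing to one, and increasing atoms $\chi_i\in[1/T,T]$ with gaps at least $\rho/T$.
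3. Form $\hat G,\hat A,\hat H$. Run Step 3 on the $n$ images, adding the penalty $\Delta|\theta|^2$ to the mean squared loss. Call the output $\hat a$.

No editing is needed at test time.

## 4. Theoretical Analysis

Proofs are in the appendix.

### 4.1 Identification (RQ1 and RQ2)

**Theorem 1 (Discovery).** Suppose the concept is separating, and let $\tau>0$. The laws of $(X_t,Y)$ for $t\in[0,\tau]$ determine the number of groups and, almost everywhere, the functions $G_i$, up to renaming groups within each class. They therefore determine the joint law of image, label and group.

In particular, the worst-group risk of every classifier is identified, for any number of classes and any latent dimension.

**Theorem 2 (Cure).** Consider Gaussian context models.

**(a)** If (2) holds and the concept is separating, Step 3 applied to the posteriors from Theorem 1 returns exactly $a$.

**(b)** For every model violating (2), there is a model satisfying (2) with the same law of image, label and group, the same family of edit maps, and the same separating edits. Their invariant classifiers disagree with positive probability.

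So the models satisfying (2) form a maximal identifiable class. One separating concept suffices on this class. Group labels and all latent translations together cannot enlarge it.

### 4.2 Sample Complexity (RQ3)

We call a fixed estimate $\hat f$ *$\varepsilon$-accurate* if $\mathbb E|\hat f(X_t)-f(X_t)|^2\le\varepsilon^2$ under the sampling of Step 1. This is an in-distribution error. For example, least squares on $n$ samples over a finite class $\mathcal F\ni f$ gives $\varepsilon^2=O(\log(|\mathcal F|/\delta)/n)$ with probability $1-\delta$.

Write $z=(z^{\rm inv},z^{\rm spu})$ and $\|z^{\rm inv}\|^2=(z^{\rm inv})^\top\Sigma^{-1}z^{\rm inv}$.

**Theorem 3 (Rate for one concept).** Consider a Gaussian context model satisfying (2), and fix $R_0>0$. Let $\rho\in(0,1]$, and assume that

1. $\|z^{\rm inv}\|^2+|z^{\rm spu}|^2\le1$;
2. $|(\gamma_i-\gamma_j)\cdot z^{\rm spu}|\ge\rho$ for distinct groups of the same class;
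3. $\hat f$ is $\varepsilon$-accurate, $n\ge\varepsilon^{-2}$, and $\Delta\le1$.

With probability $1-o(1)$ as $\varepsilon\to0$, Algorithm 1 satisfies
$$\|\hat a-a\|_{L^2(Q)}\le C\Delta=\rho^{-5(k-1)}\varepsilon^{1-o(1)}$$
for every test group $Q=N(y\mu,\Sigma)\otimes N(\gamma,I)$ with $|\gamma|\le R_0$. Its classification error on each such group exceeds that of the invariant classifier by at most $C\Delta^{2/3}$. The constants and the $o(1)$ terms depend only on the contexts, their weights, $v$ and $R_0$.

The test context may be reversed or previously unseen. A uniformly random unit concept in the whitened latent space has $\rho\ge c/\sqrt d$ with probability $0.99$. For fixed contexts, polynomially small $\varepsilon$ therefore suffices even when the concept is chosen at random.

Now consider a weakly aligned bank $z_b=(z_b^{\rm inv},\rho\zeta_b)$, $b=1,\dots,m$, with $\|z_b^{\rm inv}\|\le1$. The vectors $\zeta_b$ are fixed, and $\zeta_1\cdot\gamma_i$ takes distinct values within each class. Define the *signature* of group $i$ by
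$$\xi_i=(\zeta_1\cdot\gamma_i,\dots,\zeta_m\cdot\gamma_i).$$
Let $J$ be the least integer such that, within each class, every function on the signatures agrees with a polynomial of degree at most $J$.

**Theorem 4 (The price of weak alignment).** Measure the error of a classifier by the training probability that it disagrees with the invariant classifier.

**(a)** Fix a Gaussian context model satisfying (2), and let $\delta>0$. There are $c>0$ and $n_0$ with the following property. If $\rho\le c$ and $\hat f$ is $c\rho^{2J+2}$-accurate for the doses $\mathcal T_{2J+2}$, then a procedure using $\hat f$, $\rho$, $k_\pm$ and $n_0$ further labeled images has error at most $\delta$ with probability $1-\delta$. Its tuning constants, $c$ and $n_0$ depend only on the contexts, their weights, $v$, the $\zeta_b$ and $\delta$.

**(b)** Let $\Gamma_+$ be the vertex set of a simplex in $\mathbb R^{k-1}$, with $k\ge2$. For any $\zeta_b$ as above, one can choose $\Gamma_-$ to be a single vertex, and choose $\mu,\Sigma,z_b^{\rm inv}$ and $c>0$, so that the following holds. For every $\rho\in(0,1]$ there are two renderings, on one of which any given learner has error at least $c$ with probability at least $1/3$. Here the learner receives at most $c\rho^{-2J}$ fresh samples $(X_t,Y)$, at adaptively chosen doses in $[0,1]^m$.

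For a hypothesis class of fixed size containing $f$, the worst-case sample size is therefore between the orders $\rho^{-2J}$ and $\rho^{-4J-4}$.

Generic points impose independent conditions on polynomials, up to the dimension of the polynomial space. Hence, for affinely independent contexts and almost every bank,
$$J=\min\Big\{j:\binom{m+j}{m}\ge k\Big\}.$$

| Bank size $m$ | $1$ | $2$ | $\lceil\log_2k\rceil$ | $k-1$ |
|---|---|---|---|---|
| Degree $J$ | $k-1$ | $\Theta(\sqrt k)$ | $O(\log k)$ | $1$ |

In this model, a larger bank improves statistical efficiency although it does not enlarge the identifiable class.

### 4.3 Mixup with a Frozen Model

Latent mixup moves $w$ toward another latent vector $w_0$, so its direction $w_0-w$ depends on the image. The next result allows such dependence and drops Gaussianity.

An *exponential sum* is a finite sum $\sum_i\alpha_ie^{\lambda_it}$ with real coefficients and distinct real exponents. A ratio of such sums is in *lowest terms* if the range of exponents in its denominator is as short as possible.

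**Theorem 5 (Mixup).** Let $Y\in\{\pm1\}$ be uniform. Let $U$ and $S$ be independent given $Y$, with positive continuous densities. Assume that the log-likelihood ratio $a(u)$ of $U$ is affine. Assume also that both classes mix the same $k$ distinct contexts, with densities proportional to $p_0(s)e^{\gamma_i\cdot s}$ and positive weights $\pi_{y,i}$. Let $L=\log(p_+/p_-)$ be the Bayes log-odds.

For almost every choice of the weights, the following holds for all $w$ and $z$ such that $z^{\rm spu}$ is orthogonal to no nonzero integer combination of context differences. On any interval of doses, the lowest-terms representation
$$e^{L(g(w+tz))}=\frac{\sum_i\alpha_ie^{\lambda_it}}{\sum_i\beta_ie^{\lambda_i't}}$$
has $k$ terms in each sum, and
$$a(u)=\frac1k\log\frac{\prod_i\alpha_i}{\prod_i\beta_i}+\text{const}.$$
The constant does not depend on $w$ or $z$, and is fixed by $\mathbb E[e^a\mid Y=-1]=1$.

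Since $S$ has a density, mixup toward any fixed $w_0$ meets the condition on $z$ for almost every image.

## 5. Conclusion and Discussions

In the models studied here, a concept only has to score the hidden contexts differently. Its dose response then supplies the groups, and under (2) the groups supply the invariant classifier. Weak alignment is paid for in samples, with an exponent set by an interpolation degree.

**Limitations.** These results concern the procedures above, not the DISC algorithm itself, and we report no experiments. Edits must follow straight lines in latent space. The finite-sample procedures need the group counts and the alignment scale. The lower bound applies to learners that receive edited samples, and does not cover learners that can inspect the editor. Theorem 5 assumes exact logits.

Condition (2) cannot be tested from the data, by Theorem 2(b). It fails if each cat has exactly one of a bed and a sofa while dogs have neither, because "bed or sofa" is then perfectly stable. The assumptions of Wu et al. allow that case, since their concept axes are given.

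**Future work.** The exact exponent in Theorem 4 is open, as is a finite-sample version of Theorem 5.

## Appendix: Proofs

### A. Proof of Theorem 1

An injective Borel map has a Borel inverse on its image. So the observable Radon–Nikodym derivative of the law of $X_t$ with respect to that of $X_0$, given $Y=y$, equals (1). For almost every $x$, this holds simultaneously for all rational $t\in[0,\tau]$. By analyticity, the data determine the right side of (1) for all real $t$.

Functions $e^{\lambda t-r^2t^2/2}$ with distinct pairs $(r^2,\lambda)$ are linearly independent, because in any finite combination one term dominates as $t\to\infty$. In (1), the pairs are distinct by separation and all weights are positive. The set of triples $(r_i^2,\lambda_i(w),\omega_i(x))$ is therefore determined.

Sort the triples by $r_i^2$, breaking ties by $\lambda_i(w)$. By separation, this orders the groups in the same way for every $x$. The functions $\omega_i$ are thus identified up to one permutation per class. Finally, $G_i=\omega_i\,\mathbb P(Y=y\mid X)$. ∎

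### B. Proof of Theorem 2, and Stability of the Regression

**Part (a).** By Bayes' rule,
$$A=a+(\gamma_{i_+}-\gamma_{i_-})\cdot s+\text{const},\qquad H_i=(\gamma_i-\gamma_{i_y})\cdot s+\text{const}.$$
Let $\mathcal D$ be the span of all within-class context differences. Condition (2) is equivalent to $\gamma_{i_+}-\gamma_{i_-}\in\mathcal D$. Hence $A=a+\theta_0^*+\theta_H^*\cdot H$ for some coefficients.

Put $\theta^*_Y=v/2$, $Z=(1,Y,H)$ and $M=\mathbb E ZZ^\top$. The residual $A-\theta^*\cdot Z=a-vY/2$ is centered and independent of $(Y,S)$. Thus $\mathbb E ZA=M\theta^*$, and the least-squares solutions are $\theta^*+\ker M$.

If $e\in\ker M$, then $e\cdot Z=0$ almost surely. Since $S$ has full support in both classes, this identity holds for all $s$ and both labels. Consequently
$$e_Y=0\quad\text{and}\quad e_0+e_H\cdot H\equiv0.\tag{3}$$
Every solution therefore outputs $a$.

**Part (b).** Let $\Pi$ be the orthogonal projection onto $\mathcal D$. The vector $(I-\Pi)\gamma_i$ takes a single value $\eta_y$ on class $y$. Since (2) fails, $\eta_+\ne\eta_-$. With $\bar\eta=(\eta_++\eta_-)/2$, define
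$$U'=\big(U,\ (I-\Pi)S-\bar\eta\big),\qquad S'=\Pi S.$$
In orthonormal bases of $\mathcal D^\perp$ and $\mathcal D$, this is a Gaussian context model with the same groups. Its spurious block may have dimension zero. Its within-class differences span that whole block, so it satisfies (2).

Absorb this affine change of coordinates into $g$. The images, the edit maps and the separation property are unchanged. The new invariant log-odds is
$$a'=a+(\eta_+-\eta_-)\cdot(s-\bar\eta).$$
Given the label, $a'-a$ is a nondegenerate Gaussian independent of $a$. So the signs of $a$ and $a'$ differ with positive probability. ∎

Below, $P$ is the law of unedited training data, and $\log G$ is the vector $(\log G_i)_i$.

**Lemma 1.** Assume (2). Let $\|\log\hat G-\log G\|_{L^2(P)}\le\eta\le\Delta\le1$. Run Step 3 with penalty $\Delta|\theta|^2$ on $n\ge\eta^{-2}$ fresh samples. With probability at least $1-C\eta/\Delta$, for every $x$,
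$$|\hat a-a|\le C|\log\hat G-\log G|+C\Delta(1+|H|).$$
Here $C$ depends only on the contexts, their weights and $v$.

*Proof.* Let $\hat M$ and $\hat h$ be the sample averages of $\hat Z\hat Z^\top$ and $\hat Z\hat A$. The exact features have bounded fourth moments. Cauchy–Schwarz gives
$$\mathbb E\|\hat M-M\|+\mathbb E|\hat h-M\theta^*|\le C(\eta+n^{-1/2}).$$
By Markov's inequality, both errors are at most $\Delta$ with the stated probability.

On this event, $e=\hat\theta-\theta^*$ satisfies
$$|(\hat M+\Delta I)e|=|\hat h-\hat M\theta^*-\Delta\theta^*|\le C\Delta.$$
Since $\hat M\succeq0$, we get $|e|\le C$, and then $|Me|\le C\Delta$. The component of $e$ orthogonal to $\ker M$ thus has norm at most $C\Delta$. Now
$$\hat a-a=(\hat A-A)-\hat\theta_H\cdot(\hat H-H)-(e_0+e_H\cdot H).$$
By (3), the kernel component of $e$ contributes nothing to the last term. The bound follows. ∎

### C. Proof of Theorem 3

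**Lemma 2.** Let $T\ge2$. Take two admissible parameter sets $(\sigma,\chi,\omega)$ and $(\sigma',\chi',\omega')$ with $k$ atoms each. Suppose their values of $e^{-j^2\sigma^2/2}\sum_i\omega_i\chi_i^j$ differ by at most $\eta$ for $0\le j\le2k$. Then
$$\max_i|\omega_i-\omega_i'|\le T^C\rho^{-5(k-1)}\eta,$$
where $C$ depends only on $k$.

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Write $\nu,\nu'$ for the two atomic measures. Let $D(x)$ be the distance from $x$ to the atoms of $\nu$, and let $F(x)=\prod_i(x-\chi_i)$. The gap condition gives
$$|F(x)|\ge(\rho/2T)^{k-1}D(x).\tag{4}$$

*The Gaussian factors are close.* By symmetry, assume $\tau^2=\sigma^2-\sigma'^2\ge0$. Let $V=V'e^{\tau\Xi}$, where $V'\sim\nu'$ and $\Xi\sim N(0,1)$ are independent. Since $\mathbb Ee^{j\tau\Xi}=e^{j^2\tau^2/2}$, the first $2k$ moments of $V$ are within $e^{2k^2}\eta$ of those of $\nu$. As $F$ vanishes on the atoms of $\nu$, we get $\mathbb EF(V)^2\le T^C\eta$.

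Given $V'$, the map $\Xi\mapsto V$ has derivative at least $\tau/(eT)$ on $[-1,1]$. So the values of $\Xi$ in that interval with $D(V)<\tau/(2ekT)$ have total length at most one. The remaining values have probability at least $1/5$. Together with (4), this yields $\tau^2\le T^C\rho^{-2(k-1)}\eta$. The first $2k$ moments of $\nu$ and $\nu'$ therefore differ by at most
$$\eta_1=T^C\rho^{-2(k-1)}\eta.$$

*The atoms are close.* Let $\ell_i$ and $\ell_i'$ be the Lagrange polynomials of the two sets of atoms. Their coefficients are at most $T^C\rho^{-(k-1)}$ in absolute value. The polynomial $F\ell_i'$ integrates to $0$ under $\nu$ and to $\omega_i'F(\chi_i')$ under $\nu'$. By (4),
$$D(\chi_i')\le\eta_2:=T^C\rho^{-4(k-1)}\eta.$$
If $\eta_2\ge\rho/(2T)$, the lemma follows from $|\omega_i-\omega_i'|\le1$. Otherwise distinct $\chi_i'$ have distinct nearest atoms, in the same order. So $|\chi_i-\chi_i'|\le\eta_2$ for every $i$.

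*The weights are close.* Integrate $\ell_i$ against both measures, and use its Lipschitz bound on $[0,T]$. This gives $|\omega_i-\omega_i'|\le T^C\rho^{-(k-1)}(\eta_1+\eta_2)$. ∎

**Proof of the theorem.** At $t=j/(2k)$, formula (1) has the form fitted by Algorithm 1, with
$$\sigma=\frac{\sqrt{\|z^{\rm inv}\|^2+|z^{\rm spu}|^2}}{2k},\qquad \chi_i=e^{\lambda_i(w)/(2k)},$$
$$\lambda_i(w)=(z^{\rm inv})^\top\Sigma^{-1}(u-y\mu)+z^{\rm spu}\cdot(s-\gamma_i).$$
The order of the atoms does not depend on $w$, and consecutive atoms have ratio at least $e^{\rho/(2k)}$.

Let $\mathcal E$ be the set where $|a|$, $|s|$ and $|(z^{\rm inv})^\top\Sigma^{-1}u|$ are at most $c_0B$. Choose the constant $c_0$ small. For small $\varepsilon$, the true parameters are then admissible on $\mathcal E$, and $f_{y,t}\ge1/T$ there.

On $\mathcal E$, clipping does not increase the error, and the estimated ratios are within $2T^2|\hat f-f|$ of the true ones. The fitted values are within twice that distance of the true ratios. Apply Lemma 2 in each class and take logarithms, using the lower bounds $1/T$. We obtain
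$$|\log\hat G-\log G|\le T^C\rho^{-5(k-1)}|\hat f-f|\quad\text{on }\mathcal E.$$

Let $Q$ be $P$ or one of the test groups. On $\mathcal E$, its density with respect to the image law of Step 1 is at most $Ce^{C|s|}\le T^C$. Gaussian tail bounds give $Q(\mathcal E^c)\le Ce^{-cB^2}$, which is smaller than every power of $\varepsilon$. Everywhere, $|\log\hat G|\le CB$ and $|\log G|\le C(1+|a|+|s|)$. Hence
$$\|\log\hat G-\log G\|_{L^2(Q)}\le\eta:=T^C\rho^{-5(k-1)}\varepsilon.$$

We have $\eta\ge\varepsilon$ and $\eta/\Delta\to0$. Lemma 1 gives $\|\hat a-a\|_{L^2(Q)}\le C\Delta$ for all these $Q$ simultaneously, with probability $1-o(1)$.

Finally, $a$ has a bounded density under $Q$. For every $b>0$,
$$Q(\operatorname{sign}\hat a\ne\operatorname{sign}a)\le Q(|a|\le b)+C\Delta^2/b^2\le Cb+C\Delta^2/b^2.$$
Take $b=\Delta^{2/3}$. ∎

### D. Proof of Theorem 4

Let $R$ be the Gram matrix of the bank in the whitened latent space.

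**Part (a).** Put $N=2J+2$. Apply (1) to the direction $\sum_bt_bz_b$. For each class,
$$\log\frac{f_{y,t}(x)}{f_{y,0}(x)}=(\text{linear in }t)-\tfrac12t^\top Rt+K_x(-\rho t),\qquad K_x(\theta)=\log\sum_{i\in I_y}\omega_i(x)e^{\theta\cdot\xi_i}.$$
The derivatives of $K_x$ of each positive order are bounded uniformly in $x$ and $\theta$. The right side thus equals its degree-$N$ Taylor polynomial up to $O(\rho^{N+1})$. Write $\kappa_j(x)$ for the $j$th cumulant tensor of $\sum_i\omega_i(x)\delta_{\xi_i}$.

Consider any sequence of instances with $\rho\to0$ and accuracy $\varepsilon=o(\rho^N)$. Let $X\sim P$.

*Estimating the cumulants.* The values $f_{y,t}(X)$ are bounded away from zero in probability. Indeed, their logarithms are controlled by $|a|$, $|S|$ and the variables $(z_b^{\rm inv})^\top\Sigma^{-1}U$, all of which have bounded second moments. Since dose zero has fixed positive probability, the estimated log-ratios have error $o_P(\rho^N)$.

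Interpolation on $\mathcal T_N$ is a fixed linear map that reproduces polynomials of degree $N$. Interpolate the estimated log-ratios, and divide the $j$th derivative at zero by $(-\rho)^j$. For $3\le j\le N$ this gives $\kappa_j(X)+o_P(1)$. For $j=2$ it gives
$$\hat V(X)=\kappa_2(X)-R/\rho^2+o_P(1).$$

To remove $R$, draw $n_1$ fresh images and let $x^\circ$ be the one minimizing $\operatorname{tr}\hat V$. Estimate $\kappa_2(X)$ by $\hat V(X)-\hat V(x^\circ)$. The matrix $\kappa_2\succeq0$ is a fixed continuous function of $s$. It tends to zero along $s=\tau\zeta_1$ as $\tau\to\infty$, because the posterior concentrates on one context. Since $S$ has full support, the minimum of $\operatorname{tr}\kappa_2$ over the sample tends to zero as $n_1\to\infty$.

All central moments through order $N$ are therefore estimated consistently in the iterated limit, taken first along the instances and then as $n_1\to\infty$.

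*The moments determine the weights.* Translate the signatures to have mean zero under $\omega$, which does not affect $J$. Choose polynomials $\ell_i$ of degree at most $J$ with $\ell_i(\xi_j)=\mathbf 1\{i=j\}$. Replacing one of them by one minus the sum of the others, we may assume $\sum_i\ell_i\equiv1$. Then
$$\sum_i\ell_i(x)^2|x-\xi_i|^2$$
is nonnegative, has degree at most $N$, and vanishes exactly at the signatures. Any probability measure with the same moments through order $N$ is thus supported on the signatures. Integrating $\ell_i$ shows that its weights are the $\omega_i$.

Fit the estimated moments using $k_y$ weighted atoms in a fixed ball that contains all possible centered signatures. Sort the atoms by their first coordinate. This parameter set is compact, and the exact fit is unique when all $\omega_i>0$. So the fitted weights converge as the moment error tends to zero, uniformly for $\omega$ in compact subsets of the open simplex. Hence $\log\hat G(X)-\log G(X)\to0$ in probability.

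*Conclusion.* Fix $\eta>0$ and clip $\log\hat G$ at a sufficiently large constant. The sequence of instances was arbitrary. We may therefore choose $n_1$ large and then $c$ small so that, with probability at least $1-\delta/2$, the $L^2(P)$ error of $\log\hat G$ is at most $\eta$. Apply Lemma 1 with $\Delta=\sqrt\eta$. For small enough $\eta$, the last display of Appendix C gives error at most $\delta$, with total failure probability at most $\delta$.

**Part (b).** Here $J\ge1$. By minimality of $J$, there is a nonzero $h\in\mathbb R^k$ such that
$$\sum_ih_iF(\xi_i)=0\quad\text{for every polynomial }F\text{ of degree less than }J.\tag{5}$$
Renumber and rescale so that $h_1=1$, and take $\Gamma_-=\{\gamma_1\}$. Let $u=(u_0,\dots,u_m)$, $\Sigma=I$, $\mu=e_0$ and $z_b^{\rm inv}=e_b$.

*Coordinates.* The posterior $s\mapsto\omega(s)$ within class $+1$ is a diffeomorphism onto the open simplex. The Bayes log-odds is $L=a+\log(\pi_1/\omega_1)$. Put
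$$\omega'=\omega-\omega_1h,\qquad\psi_b=u_b+\rho\,\zeta_b\cdot s.$$
The vector $\omega'$ lies in an affine space of dimension $k-2$. The tuple $(a,L,\psi,\omega')$ is a smooth coordinate system: $a$ and $L$ give $\omega_1$, and then $\omega$, $s$ and $u$ follow in turn. Its range is open and does not depend on $\rho$.

Fix a closed box in that range whose $a$-interval is centered at zero. On this box, the density of the class $-1$ law $P_-$ lies between two positive constants, uniformly for $\rho\le1$.

*Two renderings.* Define $\varphi$ to be the identity outside the box. Inside it, hold $(L,\psi,\omega')$ fixed and reverse each $a$-segment, sending the conditional $P_-$-quantile $\alpha$ to the quantile $1-\alpha$. Then $\varphi$ is a Borel involution preserving $P_-$, $L$, $\psi$ and $\omega'$. It therefore preserves the training law.

Near the ends of each segment, $\varphi$ changes the sign of $a$. By the density bounds, this happens on a set of training probability at least some $c_1>0$ independent of $\rho$. So the renderings $g=\mathrm{id}$ and $g'=\varphi$ have invariant classifiers that disagree with probability at least $c_1$.

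*The edited data are nearly the same.* Under $g$, the density of $X_t$ given $Y=y$, with respect to $P_-$, is
$$D_{y,t}=e^{t\cdot\psi-t^\top Rt/2}\times\begin{cases}e^{-\rho t\cdot\xi_1},&y=-1,\\[2pt] e^L\sum_i\omega_ie^{-\rho t\cdot\xi_i},&y=+1.\end{cases}$$
Under $g'$ it is $D_{y,t}\circ\varphi$. Substitute $\omega=\omega'+\omega_1h$ in the sum. The only term that $\varphi$ changes is $\omega_1\sum_ih_ie^{-\rho t\cdot\xi_i}$, which is $O(\rho^J)$ by (5). The full sum is bounded below by a positive constant. Thus
$$(D_{y,t}\circ\varphi)/D_{y,t}=1+O(\rho^J)$$
uniformly, and each sample contributes Kullback–Leibler divergence $O(\rho^{2J})$.

By the chain rule and Pinsker's inequality, for small $c$ the two transcripts of $c\rho^{-2J}$ samples have total variation distance at most $1/3$. No output has error below $c_1/2$ under both renderings. Under one of them, the error is therefore at least $c_1/2$ with probability at least $1/3$. ∎

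### E. Proof of Theorem 5

Let $\Lambda$ be the group generated by the context differences. It is a finitely generated free abelian group. The span $\mathcal R$ of the functions $e^{\lambda\cdot s}$, $\lambda\in\Lambda$, is thus a Laurent polynomial ring, and has unique factorization. Conditional independence gives
$$e^L=e^{a(u)}\frac{M_+(s)}{M_-(s)},\qquad M_y(s)=\sum_i\frac{\pi_{y,i}}{Z_i}\,e^{(\gamma_i-\gamma_1)\cdot s}\in\mathcal R,$$
where $Z_i$ is the normalizing constant of context $i$.

*Generic coprimality.* Fix $M_-$. For each of its finitely many irreducible factors, the coefficient vectors for which that factor divides $M_+$ form a linear subspace. This subspace is proper, because a single exponential is a unit. By Fubini's theorem and scale invariance, $M_+$ and $M_-$ are coprime for almost all weights.

*Restriction to a line.* By the assumption on $z$, the map $\lambda\mapsto\lambda\cdot z^{\rm spu}$ is injective on $\Lambda$. Call its image $\Lambda_z$. Restriction to the line $s+tz^{\rm spu}$ is then an isomorphism from $\mathcal R$ onto the ring $\mathcal R_z$ of exponential sums in $t$ with exponents in $\Lambda_z$. The restrictions $m_\pm$ of $M_\pm$ are therefore coprime in $\mathcal R_z$, and each has $k$ terms.

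*Uniqueness.* Since $a$ is affine, the response is $e^{a(u)+\kappa t}m_+/m_-$ for some $\kappa$. Suppose it equals $E_+/E_-$ on an interval, for exponential sums $E_\pm$. By analyticity,
$$m_+E_-=\big(e^{-a(u)-\kappa t}E_+\big)\,m_-$$
identically. Split both sides according to the cosets of $\Lambda_z$ in $\mathbb R$. After dividing by one exponential, each part is an identity in $\mathcal R_z$. Coprimality shows that $m_-$ divides each part of $E_-$. Hence, for some exponential sum $D$,
$$E_-=Dm_-,\qquad E_+=De^{a(u)+\kappa t}m_+.$$

The lengths of the exponent ranges add under multiplication. So the representation is in lowest terms exactly when $D$ has one term. In that case the coefficient of $D$ cancels in the ratio of products, as do all factors involving $s$ and $Z_i$:
$$\frac{\prod_i\alpha_i}{\prod_i\beta_i}=e^{ka(u)}\prod_i\frac{\pi_{+,i}}{\pi_{-,i}}.$$
The last product does not depend on $w$ or $z$. The normalization $\mathbb E[e^a\mid Y=-1]=1$ holds because $e^a$ is a likelihood ratio. ∎
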